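# An Asymptotically Sharp Separation Threshold for Fixed-Wing Swarms with No Room to Turn in a Long Narrowing Virtual Tube Containing Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm that can neither stop nor turn back may be too dense to pass through a narrowing virtual tube. This paper determines how much initial separation is needed, in the limit where the tube is wide compared with a robot, narrow compared with the turning radius, and long enough for steering and changes of speed. The robots start with a common velocity and a short clear run ahead. We give an explicit threshold $\sigma_*$ for the ratio of the initial separation to the safety diameter. Above it, every swarm passes, subject to limits on minimum speed, maximum speed, turning radius and acceleration. Each robot uses only the map, its own initial position and a shared clock. Below it, some swarm cannot pass even under centralized control. The threshold equals one exactly when the entrance width is at most $v_{\max}/v_{\min}$ times the smallest open width. For a trapezoid with circular obstacles it has a closed form. The main tool shows that small robots can follow a smooth flow safely under a condition on its Jacobian determinant, even if the flow compresses strongly in one direction.

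## I. Introduction

### A. Background

A virtual tube is a region shared by a whole swarm on its way through a narrow opening. Robots that can hover may queue in front of the opening. Fixed-wing vehicles must stay above their stall speed, and in a narrow tube they cannot circle. A tube planner therefore needs to know which combinations of shape, speed range and spacing are feasible.

### B. Existing Strategies for the Passing-through Problem

Gao, Bai and Quan [1] design a distributed controller for single integrators with minimum and maximum speeds in a trapezoid virtual tube with obstacles. They ask how the tube must be related to the speed constraints, and propose a bound on the angles of its legs. They leave the turning radius for future work. Song, Gao and Quan [2] plan the average speed and density along the tube, and report that collisions can still occur. Later work proposes an energy-based measure of flowability [3] and density feedback without a minimum speed [4]. None of these gives matching necessary and sufficient conditions.

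Continuum deformation methods move robots as particles of a deforming body. They certify safety by lower bounds on principal stretches [5], so a strong lateral contraction generally requires a large initial spacing. Centralized planners can rearrange dense sets of discs within a constant factor of the optimal time [6], [7], but their robots may stop. In air traffic, capacity has been studied through disjoint thick paths [8] and one-dimensional flow models [9].

Three classical ideas are used below. Approximating volume-preserving motion by rearrangements of cubes goes back to Lax [10] and Shnirelman [11]. The rearrangement step is an elementary case of pebble motion [12]. The axial schedule follows Daganzo's description of cumulative traffic counts by an infimum [13].

### C. Motivation and Contribution

An angle condition says that a robot can follow a wall. It does not say that the swarm will fit. The missing condition concerns area, and the difficulty is to attain it with hard discs in an arbitrary initial arrangement.

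Let $r_s$ be the safety radius, $W$ and $L$ the width and length scales of the tube, $R$ the turning radius and $a_{\max}$ the acceleration limit. The results on tubes concern the regime
$$r_s\ll W\ll R\ll L^2/W,\qquad v_{\max}^2\ll a_{\max}L,$$
and swarms with a common initial velocity and a short clear run. The contributions are as follows.

- **A sharp threshold (Theorem 2).** For a smooth narrowing tube with circular obstacles, we find the critical separation ratio $\sigma_*$ above which every swarm can pass. Robots that neither sense nor communicate attain the same threshold as a central planner.

- **A closed form (Theorem 3).** For a trapezoid the threshold is explicit, with or without obstacles. Let $\kappa$ be the ratio of entrance width to exit width, and let $\lambda=v_{\max}/v_{\min}$. Without obstacles, $\sigma_*=1$ for $\kappa\le\lambda$, and otherwise
$$\sigma_*=\tfrac12\left(\sqrt{(\lambda+1)(2\kappa-\lambda+1)}-\sqrt{(\lambda-1)(2\kappa-\lambda-1)}\right).\tag{1}$$
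As a consequence, the angle condition of [1] is not sufficient for dense swarms.

- **A determinant criterion (Theorem 1).** In $\mathbb R^n$, sufficiently small robots with separation ratio $\sigma$ can follow a smooth flow $X$ without sensing if $\sigma^n\inf\det DX>1$. The correction to the flow is proportional to the robot size, and so are its time derivatives. The constant 1 cannot be lowered.

## II. Problem Formulation

### A. Robot Model

The $i$th robot has position $\mathbf p_i\in\mathbb R^2$ and speed $v_i=\|\dot{\mathbf p}_i\|$. Its heading $\theta_i$ is measured from the forward direction $\mathbf n_c=[-1\ \ 0]^{\mathrm T}$. The constraints are
$$v_{\min}\le v_i\le v_{\max},\qquad |\dot\theta_i|\le v_i/R,\qquad |\dot v_i|\le a_{\max},\tag{2}$$
where $0<v_{\min}<v_{\max}$. The *safety area* is the closed disc of radius $r_s$ about $\mathbf p_i$, and $d=2r_s$. A set is *$s$-separated* if its points are at mutual distances at least $s$.

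### B. Virtual Tube Model

Let $f,w$ be smooth on $[0,1]$, with $w$ positive and nondecreasing. With $\mathbf S=\operatorname{diag}(L,W)$, the tube is
$$\mathcal T=\mathbf S\{(z,y):0\le z\le1,\ f(z)\le y\le f(z)+w(z)\}.$$
The entrance is at $z=1$ and the finishing line at $z=0$. The two lateral curves form $\partial\mathcal T$. The tube is a narrowing trapezoid if $f,w$ are affine and $w(1)>w(0)$.

Obstacles are centered at stations $0<z_1<\dots<z_P<1$, where $P\ge0$. At station $k$, finitely many disjoint closed intervals $I$ inside the open cross-section are *blocked*. Each gives an obstacle, namely the disc with diameter $\mathbf S(\{z_k\}\times I)$. The rest of the cross-section is *gate $k$*, and its total length is $c_kW$. The finishing line is gate 0, with $z_0=0$ and $c_0=w(0)$.

The normalized shape and the speeds are fixed. The other parameters enter through
$$\varepsilon=\max\left\{\frac{r_s}{W},\ \frac WR,\ \frac{RW}{L^2},\ \frac{v_{\max}^2}{a_{\max}L}\right\}.$$
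Note that $W/L\le\varepsilon$. No relation among these four ratios is required.

### C. Problem Formulation

Fix $\sigma>1$, $\delta>0$ and $v_0\in(v_{\min},v_{\max})$. The number of robots is arbitrary.

**Assumption 1.** The initial positions form a $\sigma d$-separated subset of $\mathcal T$, and every initial velocity is $v_0\mathbf n_c$.

**Assumption 2.** The segment from $\mathbf p_i(0)$ to $\mathbf p_i(0)+\delta L\mathbf n_c$ is at distance at least $\delta W$ from $\partial\mathcal T$ and from the obstacles.

**Assumption 3.** A robot is removed when it reaches the finishing line.

A motion is *safe* if the safety areas never meet each other, $\partial\mathcal T$ or an obstacle. A swarm *passes* if a safe motion obeying (2) takes every robot to the finishing line.

- **Separation threshold problem.** For small $\varepsilon$, determine the ratios $\sigma$ for which every swarm satisfying Assumptions 1–3 can pass, and design a decentralized controller for them.

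## III. Tile Controller Design for a Prescribed Flow

This section works in $\mathbb R^n$ and involves no tube.

### A. Preliminaries

*1) Packing counts.* There is a constant $\nu>0$, depending only on $n$, such that a largest $d$-separated subset of a box has $(\nu+o(1))\,\mathrm{vol}/d^n$ points when all sides are large compared with $d$ [14]. Let $E$ be a fixed bounded planar set whose boundary has zero area. Approximation by finitely many boxes shows that a largest $d$-separated subset of $\mathbf SE$ has
$$(|E|+o(1))\,\nu LW/d^2\tag{3}$$
points as $L/d,W/d\to\infty$. The value of $\nu$ will cancel.

*2) Pebble motion.* Place pebbles on distinct vertices of a connected graph with $s$ vertices. Let a target set have at least as many vertices as there are pebbles. Then at most $s^2$ moves, each to an adjacent empty vertex, bring all pebbles into the target set.

To see this, join a pebble outside the set to an empty target vertex by a simple path. Move the last pebble on the path to its end, the preceding pebble to the place just vacated, and so on. This uses each edge once and leaves one fewer pebble outside the set.

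*3) Smooth steps.* A *smooth step* on an interval is a smooth nondecreasing function equal to 0 near the left end and 1 near the right end.

### B. Controller Design

Let $\Omega$ be the open $\ell$-neighborhood of a set $K\subset\mathbb R^n$. Consider a smooth map $X:[0,T]\times\Omega\to\mathbb R^n$ with $X(0,\cdot)=\mathrm{id}$ and
$$\begin{gathered}\|X(t,\mathbf p)-X(t,\mathbf q)\|\ge\|\mathbf p-\mathbf q\|/H,\qquad \det DX\ge J,\\ \|DX\|\le H,\qquad\|D^2X\|\le H/\ell,\qquad\|\partial_tDX\|\le H/T.\end{gathered}\tag{4}$$
Here $D$ is the spatial derivative, $H\ge1$, and $\sigma^{-n}<J\le1$.

The controller packs robots into rigid cubic tiles. Each group of tiles travels with the flow and is rearranged as the region assigned to it changes shape.

Use units in which $d=T=1$, and write $Q=[-\frac12,\frac12]^n$. Choose constants in the following order:

1. $\alpha\in(1/\sigma,J^{1/n})$.
2. $h$ so large that $g=\alpha h+2$ satisfies $(g/h)^n<J$.
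3. $\rho\in(0,1)$ with $\rho^nJ>(g/h)^n$. In particular $\rho>g/h$.
4. An odd integer $N$ with $(1-\rho)Nh/H>2\sqrt n\,g+5$. Put $\Delta=\sqrt n\,Nh$ and $\Delta'=H(\Delta+2)$.
5. $\tau$, the reciprocal of an integer, with $2H\tau\Delta\le1$ and $H\tau\Delta'<\alpha\sigma-1$.

Assume $\ell\ge C:=\max\{H\Delta^2,\Delta+\Delta'\}$. Partition space into a grid of half-open cubic *cells* of side $Nh$, and each cell into $N^n$ *tiles* of side $h$. For $\mathbf p\in K$, let $\mathbf c$ and $\mathbf m$ be the centers of its cell and tile. The robot starting at $\mathbf p$ follows
$$\boldsymbol\gamma_{\mathbf p}(t)=X(t,\mathbf c)+\mathbf e_{\mathbf p}(t).\tag{5}$$

*1) Shrinking stage.* With a smooth step $\chi$ on $[0,\tau]$, set
$$\mathbf e_{\mathbf p}=(1-\chi)(\mathbf p-\mathbf c)+\chi\left[\tfrac gh(\mathbf m-\mathbf c)+\alpha(\mathbf p-\mathbf m)\right].\tag{6}$$
Call the closed cubes $g(\mathbf k+Q)$, $\mathbf k\in\mathbb Z^n$, *slots*. At time $\tau$, the offsets $\mathbf e_{\mathbf p}$ of each tile lie in a slot of their own, at distance at least 1 from its faces.

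*2) Sliding stage.* Let $\Sigma_j$ be the set of slots that meet
$$\Pi_j=DX(j\tau,\mathbf c)(\rho NhQ).$$
Since $\Pi_0\supset gNQ$, the tiles start in $\Sigma_0$. Since $\mathrm{vol}\,\Pi_j\ge J(\rho Nh)^n>(gN)^n$, each $\Sigma_j$ has more than $N^n$ slots. The slots meeting a convex set are connected under face adjacency, and every $\Sigma_j$ contains the central slot. Hence $\Sigma_{j-1}\cup\Sigma_j$ is connected.

During $[j\tau,(j+1)\tau]$, where $1\le j<1/\tau$, use pebble motion within this union to bring all $N^n$ tiles into $\Sigma_j$. Break ties by a fixed rule and give the moves equal time. Each move translates one tile rigidly by a smooth step. Tiles are moved whether or not they contain robots, so (5) depends only on $\mathbf p$ and $X$.

### C. Safety Analysis

**Theorem 1.** Let $\sigma^nJ>1$. There are constants $C,C_0,C_1,\dots$, depending only on $n,H,\sigma,J$, with the following property. If (4) holds and $\ell\ge Cd$, then the curves (5) are smooth and satisfy:

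(i) $\boldsymbol\gamma_{\mathbf p}(0)=\mathbf p$, and $\mathbf e_{\mathbf p}$ is constant near $t=0$;

(ii) $\|\mathbf e_{\mathbf p}^{(j)}(t)\|\le C_jd/T^j$ for every $j\ge0$;

(iii) $\|\boldsymbol\gamma_{\mathbf p}(t)-\boldsymbol\gamma_{\mathbf q}(t)\|>d$ on $[0,T]$ whenever $\mathbf p,\mathbf q\in K$ and $\|\mathbf p-\mathbf q\|\ge\sigma d$.

*Proof.* See Appendix A. $\square$

**Remark 1.** The determinant condition is sharp. Fix $X$ and suppose that $\det DX(t,\mathbf p)<\sigma^{-n}$ at an interior point of $K$. A small ball $B$ about $\mathbf p$ then has $\mathrm{vol}\,X(t,B)<\sigma^{-n}\mathrm{vol}\,B$. As $d\to0$, a largest $\sigma d$-separated swarm in $B$ has more robots than an $o(1)$-neighborhood of $X(t,B)$ can safely hold.

## IV. Separation Threshold for a Tube Containing Obstacles

### A. The Threshold and Its Necessity

Extend $w$ by constants outside $[0,1]$. For each gate define the nondecreasing function
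$$w_k(z)=\begin{cases}c_k,&z\le z_k,\\ w(z),&z>z_k.\end{cases}$$
The threshold is given by
$$\sigma_*^2=\max_{0\le k\le P}\ \sup_{\substack{z_k\le\xi<\zeta\le1\\ t\ge0}}\frac{\int_\xi^\zeta w}{F(t)},\qquad F(t)=\int_{\xi-v_{\max}t}^{\zeta-v_{\min}t}w_k .\tag{7}$$
The numerator is the area of a slab of the tube. The denominator is the area that its robots can reach upstream of gate $k$, plus the area that can have flowed through the gate. Since $F(0)=\int_\xi^\zeta w$ and $F\ge c_k(\zeta-\xi)$, we have $1\le\sigma_*<\infty$.

**Lemma 1.** Let $1<\sigma<\sigma_*$. There are $\delta,\varepsilon_1>0$ such that, whenever $r_s/W\le\varepsilon_1$ and $W/L\le\varepsilon_1$, some swarm satisfying Assumptions 1–3 has no safe motion with
$$\|\dot{\mathbf p}_i\|\le v_{\max},\qquad \mathbf n_c^{\mathrm T}\dot{\mathbf p}_i\ge(1-\varepsilon_1)v_{\min}.\tag{8}$$

*Proof.* See Appendix B. $\square$

### B. Axial Schedule and Main Theorem

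The next lemma shows that the bounds for the separate gates can be met simultaneously. In it, $Z(t,z)$ is the position of the cross-section that starts near $z$. Subscripts $t,z$ denote partial derivatives.

**Lemma 2.** Let $\Lambda>\sigma_*^2$. There are $v_{\min}<a_1<b_1<v_{\max}$ such that, for all $\eta,T>0$, some smooth function $Z$ on $[0,T]\times[0,1]$ satisfies
$$|Z(0,z)-z|\le\eta,\qquad a_1\le-Z_t\le b_1,\tag{9}$$
$$\Lambda Z_z\,w(Z)>w(z)\ \text{ everywhere},\qquad \Lambda Z_z\,c_k>w(z)\ \text{ where }Z=z_k.\tag{10}$$

*Proof.* See Appendix C. $\square$

**Theorem 2.** Fix the normalized tube and obstacles, and the speeds $v_{\min}<v_0<v_{\max}$.

(i) For every $\sigma>\sigma_*$ and $\delta>0$ there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, every swarm satisfying Assumptions 1–3 passes. Each trajectory is smooth. It is determined by the map, the common parameters, a shared clock and that robot's initial position.

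(ii) For every $1<\sigma<\sigma_*$ there are $\delta,\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, some swarm satisfying Assumptions 1–3 cannot pass under any controller.

(iii) $\sigma_*=1$ if and only if
$$\frac{w(1)}{\min_kc_k}\le\frac{v_{\max}}{v_{\min}}.\tag{11}$$

*Proof.* See Appendix D. $\square$

**Remark 2.** Part (i) leaves a margin for a tracking controller. If $\sigma>(1+\mu)\sigma_*$, apply it with safety radius $(1+\mu)r_s$. The motion then remains safe under position errors up to $\mu r_s$.

### C. Closed Form for a Trapezoid

Write $\omega_{\rm in}=w(1)$ and $\omega_k=w(z_k)$. Define
$$\begin{aligned}q_k&=\min\{\omega_{\rm in},\max\{\omega_k,\lambda c_k\}\},\\ B_k&=q_k^2-\omega_k^2+2c_k\omega_k+2\lambda c_k(\omega_{\rm in}-q_k),\\ x_k&=\max\left\{\omega_k,\ \frac{B_k-\sqrt{B_k^2-4c_k^2\omega_{\rm in}^2}}{2c_k}\right\}.\end{aligned}$$

**Theorem 3.** For a narrowing trapezoid, the threshold (7) satisfies
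$$\sigma_*^2=\max\left\{1,\ \max_{0\le k\le P}\frac{\omega_{\rm in}^2-x_k^2}{B_k-2c_kx_k}\right\}.\tag{12}$$
If $P=0$ and $\kappa=w(1)/w(0)>\lambda$, this reduces to (1).

*Proof.* See Appendix E. $\square$

## V. Examples and Comparison

### A. Numerical Values

Without obstacles, Theorem 3 gives the following values of $\sigma_*$.

| | $\kappa=2$ | $\kappa=4$ | $\kappa=10$ |
|---|---|---|---|
| $\lambda=1.5$ | 1.046 | 1.336 | 2.012 |
| $\lambda=2$ | 1 | 1.173 | 1.713 |
| $\lambda=7$ | 1 | 1 | 1.049 |

By comparison, two robots that start at the entrance, stay abreast and keep their relative lateral positions need a ratio of $\kappa$.

The position of an obstacle matters as well as its size. Take $w(0)=1$, $w(1)=4$ and $\lambda=2$. Place an obstacle of diameter 2 where the width is 3. Its gate is as wide as the exit, yet the threshold rises from $1.173$ to $\sqrt7/2\approx1.323$.

### B. Comparison with the Angle Condition

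The command in [1] is a vector of norm $v$ plus a correction of norm at most $v'_{\max}$. The first vector makes an angle at most $\theta$ with the axis, where $\theta$ is the larger leg angle. Take the values suggested there:
$$v=\tfrac12(v_{\max}+v_{\min}),\qquad v'_{\max}=\tfrac12(v_{\max}-v_{\min}).$$
The speed is then at most $v_{\max}$, and its axial component is at least $v\cos\theta-v'_{\max}$.

Consider an obstacle-free trapezoid with $\kappa>\lambda$, and let $W/L$ and $r_s/W$ tend to zero. Keep the avoidance radius and the arrival tolerance of [1] of order $r_s$. The size assumptions and the angle condition of [1] then hold, and so does (8). By Lemma 1, whose counts are unaffected by this tolerance, some initially safe swarm fails for every choice of the barrier parameters.

The guarantee in [1, Theorem 1 and Remark 4] therefore needs a further hypothesis on the initial swarm or the tube. This does not contradict the simulations and experiments reported there.

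## VI. Conclusions

In a long narrowing tube with no room to turn, the worst-case separation needed by a swarm of small robots is the area ratio (7). Sensing and communication cannot lower it. Inequality (11) and formula (12) give the resulting rules for tube planning.

The result is a limit law. The value of $\varepsilon_0$ supplied by the proof is very small, and no claim is made at $\sigma=\sigma_*$. A particular sparse swarm may pass even when its closest pair is below the threshold. The sharp threshold for tubes whose width is comparable to the turning radius is not determined here.

## Appendix A: Proof of Theorem 1

Use the units $d=T=1$. Since $\|DX\|\le H$, the sets $\Sigma_j$ lie in a ball of bounded radius. The number of moves is therefore bounded in terms of $n,H,\sigma,J$. This gives (ii), and (i) follows from (6).

For (iii), let $\|\mathbf p-\mathbf q\|\ge\sigma$, and let $\mathbf c,\mathbf c'$ be the two cell centers.

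*Shrinking stage.* By (6),
$$\mathbf c+\mathbf e_{\mathbf p}=(1-\chi)\mathbf p+\chi\left[\alpha\mathbf p+(\tfrac gh-\alpha)\mathbf m+(1-\tfrac gh)\mathbf c\right].$$
This is a convex combination of points of the cell, so $\|\mathbf e_{\mathbf p}\|\le\Delta/2$. Each coordinate of $\mathbf m$ and $\mathbf c$ is a nondecreasing function of the same coordinate of $\mathbf p$. Hence
$$\|(\mathbf c+\mathbf e_{\mathbf p})-(\mathbf c'+\mathbf e_{\mathbf q})\|\ge\alpha\sigma.$$

If $\|\mathbf c-\mathbf c'\|\le\Delta'$, the segment between the centers lies in $\Omega$, and $\|DX-I\|\le H\tau$ on it. The distance between the robots is then at least $\alpha\sigma-H\tau\Delta'>1$. Otherwise, by (4), it is at least $\Delta'/H-\Delta=2$.

*Sliding stage.* Robots of one tile stay at distance at least $\alpha\sigma>1$. Within a cell, the cubes of side $g$ that carry the tiles have disjoint interiors at all times. Robots of different tiles of that cell are therefore at distance at least 2.

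It remains to compare different cells. For $t\in[j\tau,(j+1)\tau]$, the offset $\mathbf e_{\mathbf p}(t)$ is within $\sqrt n\,g$ of $DX(t',\mathbf c)\mathbf x$ for some $\mathbf x\in\rho NhQ$ and $|t-t'|\le2\tau$. Replacing $t'$ by $t$ changes this vector by at most $2H\tau\Delta\le1$. The Taylor remainder of $X(t,\mathbf c+\mathbf x)$ is at most $H\Delta^2/\ell\le1$. Thus
$$\operatorname{dist}\big(\boldsymbol\gamma_{\mathbf p}(t),X(t,\mathbf c+\rho NhQ)\big)\le\sqrt n\,g+2.$$
For distinct cells, the sets $X(t,\mathbf c+\rho NhQ)$ are at distance at least $(1-\rho)Nh/H>2\sqrt n\,g+5$. This proves (iii). $\square$

## Appendix B: Proof of Lemma 1

Choose $k,\xi,\zeta,t$ in (7) with $\int_\xi^\zeta w>\sigma^2F(t)$. Since $F$ increases once $\zeta-v_{\min}t\le z_k$, we may assume $\zeta-v_{\min}t\ge z_k$. Counts are expressed in units of $\nu LW/d^2$, and $o(1)$ refers to $\varepsilon_1\to0$.

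From the normalized slab $\xi\le z\le\zeta$, delete the points within $2\delta$ of an obstacle station. Also delete strips of width $O(\delta)$ along the lateral curves. For small $W/L$, all remaining points satisfy Assumption 2. By (3), they contain a $\sigma d$-separated swarm with count at least
$$\sigma^{-2}\int_\xi^\zeta w-O(\delta)-o(1).\tag{13}$$

Suppose that it moves safely under (8). At physical time $Lt$, every remaining robot has
$$\xi-v_{\max}t\le z\le\zeta-v_{\min}t+o(1).$$
If $\xi-v_{\max}t>z_k$, no robot has reached the gate, and (3) bounds the count by $F(t)+o(1)$.

Otherwise, the robots that have not reached gate $k$ have count at most $\int_{z_k}^{\zeta-v_{\min}t}w+o(1)$. The others reach it during a period of length $L(z_k-\xi+v_{\max}t)/v_{\max}$.

Cover that period by consecutive intervals of length $h/v_{\max}$, where $h=\sqrt{Wd}$. A robot that reaches the gate during one interval is, at the start of the interval, on the upstream side and within distance $h$ of the gate. Such positions lie in a fixed number of rectangles of axial length $h$ and total width $c_kW+O(h)$. Since $d\ll h\ll W$, these hold at most $(1+o(1))\nu c_kWh/d^2$ robots.

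Summing over the intervals, the robots that have reached the gate have count at most $c_k(z_k-\xi+v_{\max}t)+o(1)$. The total is again at most $F(t)+o(1)$. For small $\delta$, and then small $\varepsilon_1$, this contradicts (13). $\square$

## Appendix C: Proof of Lemma 2

*Step 1: A margin in the speeds.* The value of (7) depends on the speeds only through their ratio. Normalize the lower speed to 1. Reducing the ratio from $\lambda$ to $\lambda'>1$ reduces $F$ by at most $(\lambda-\lambda')w(1)t$, and the new denominator is at least $c_k(\lambda'-1)t$. The relative change thus tends to zero uniformly as $\lambda'\to\lambda$.

We can therefore choose $v_{\min}<a_1<a<b<b_1<v_{\max}$ so that the right side of (7), computed with speeds $a,b$, has a value $\Lambda_0<\Lambda$.

*Step 2: A cumulative count.* Let $A_0(z)$ be the integral of $w$ over $[0,1]\cap(-\infty,z]$, and let $G_k$ be a primitive of $w_k$. Each $G_k$ is increasing and convex. For $\xi\ge z_k$ and $r\ge0$, put
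$$\phi_{k,\xi,r}(t,z)=A_0(\xi)+\Lambda_0\big[G_k(z-ar)-G_k(\xi-b(t+r))\big]_+ .$$
On $[0,\infty)\times\mathbb R$ define $A=\inf_{k,\xi,r}\phi_{k,\xi,r}$. The infimum is attained, since we may restrict to $\xi\le\max\{z_k,z+bt\}$, and then $\phi\to\infty$ as $r\to\infty$.

The function $A$ is Lipschitz and nondecreasing in $z$. We claim that $A(0,\cdot)=A_0$ and that
$$aA_z\le A_t\le bA_z,\qquad A_z\le\Lambda_0w,\qquad \tfrac{d}{dt}A(t,z_k)\le\Lambda_0bc_k\tag{14}$$
almost everywhere.

*Initial value.* The choice $(k,\xi,r)=(0,\max\{z,0\},0)$ gives $A(0,z)\le A_0(z)$. Conversely, $\phi_{k,\xi,r}(0,z)\ge A_0(z)$ is immediate if $\xi\ge\min\{z,1\}$. Otherwise it follows from the definition of $\Lambda_0$ with $\zeta=\min\{z,1\}$.

*Speeds.* For $s\ge0$ we have $\phi_{k,\xi,r}(t+s,z-as)=\phi_{k,\xi,r+s}(t,z)$. Hence $A(t+s,z-as)\ge A(t,z)$. Convexity of $G_k$ gives $\phi_{k,\xi,r}(t+s,z-bs)\le\phi_{k,\xi,r}(t,z)$. Hence $A(t+s,z-bs)\le A(t,z)$.

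*Density.* It suffices to find at each point a minimizer whose right derivative in $z$ is at most $\Lambda_0w(z)$. Any minimizer $(k,\xi,r)$ has this property unless $z-ar<z_k$ and $c_k>w(z)$. In that case $w\le w_k$ on $(-\infty,z-ar]$. Then $(0,\xi,r)$ is also a minimizer, and it has the property.

*Flux at gate $k$.* Let $t>0$, and let $(j,\xi,r)$ be a minimizer at $(t,z_k)$. Put $\xi'=\max\{\xi,z_k\}$ and $t_0=(\xi'-z_k)/b$. Compare $\psi(s)=\phi_{j,\xi,r}(s,z_k)$ with
$$l(s)=\phi_{k,\xi',0}(s,z_k)=A_0(\xi')+\Lambda_0bc_k(s-t_0)_+ .$$
If $t\le t_0$, then $\xi'=\xi$ and $l(t)\le\psi(t)$. So $l$ is itself a minimizer, and its right slope is at most $\Lambda_0bc_k$.

Suppose $t>t_0$. On $[t_0,\infty)$ the bracket in $\psi$ is nonnegative, so $\psi$ is concave there. Moreover $\psi(t_0)\ge l(t_0)$. This is immediate for $\xi\ge z_k$, and follows from $A(0,z_k)=A_0(z_k)$ for $\xi<z_k$. Since $\psi(t)\le l(t)$, concavity bounds the right slope of $\psi$ at $t$ by $\Lambda_0bc_k$. This proves (14).

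*Step 3: Smoothing.* We may assume $3\eta<(\Lambda-\Lambda_0)\min_kc_k$. Mollify $A$ forward in time at a small scale. The time derivative of the result is Lipschitz in $z$. Mollifying next in $z$, at a much smaller scale, therefore changes the flux bounds arbitrarily little. Finally add $\eta(z+bt)$. With suitable scales, the resulting smooth function $\bar A$ satisfies
$$\begin{gathered}|\bar A(0,z)-A_0(z)-\eta z|\le\eta^2/2,\qquad a\bar A_z\le\bar A_t\le b\bar A_z,\\ \eta\le\bar A_z\le\Lambda_0w+2\eta,\qquad \bar A_t(t,z_k)\le b(\Lambda_0c_k+2\eta).\end{gathered}$$

We now make the speed equal to $b$ at each gate, which turns the flux bound into a density bound. Take a smooth $\beta$ supported in $[-\mu,\mu]$, with $\beta'(0)=1$ and $-\mu\le\beta'\le1$. Set
$$\hat A=\bar A+\sum_k\beta(z-z_k)\left(\bar A_t(t,z_k)/b-\bar A_z(t,z_k)\right).$$
As $\mu\to0$ with $\bar A$ fixed, uniformly for $t\le T$,
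$$\hat A=\bar A+O(\mu),\qquad\hat A_t=\bar A_t+O(\mu),\qquad \bar A_t/b-O(\mu)\le\hat A_z\le\bar A_z+O(\mu).$$
Also $\hat A_z(t,z_k)=\bar A_t(t,z_k)/b$. For small $\mu$, the derivative $\hat A_z$ is thus bounded below by a positive constant, and
$$a_1\le\hat A_t/\hat A_z\le b_1,\qquad\hat A_z<\Lambda w,\qquad\hat A_z(t,z_k)<\Lambda c_k .$$

Define $Z$ by $\hat A(t,Z(t,z))=A_0(z)+\eta z$. Then $-Z_t=\hat A_t/\hat A_z$ and $Z_z=(w(z)+\eta)/\hat A_z$, which give the speed bounds and (10). The function $A_0(z)+\eta z$ has slope at least $\eta$ and differs from $\hat A(0,z)$ by at most $\eta^2$. Hence $|Z(0,z)-z|\le\eta$. $\square$

## Appendix D: Proof of Theorem 2

**Part (i).** Choose $\Lambda,J,\sigma'$ with
$$\sigma_*^2<\Lambda<1/J<\sigma'^2<\sigma^2 .$$
Extend $f,w$ smoothly to $\mathbb R$. Keep $w$ so close to its constant extension that Lemma 2, applied with a slightly smaller $\Lambda$, gives (10) for the smooth extension too. Enlarge $[a_1,b_1]$ to contain $v_0$, and put $T=3/v_{\min}$.

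Normalized time $t$ corresponds to physical time $Lt$. All choices in Steps 1–3 are independent of $L,W,R,r_s,a_{\max}$ and of the swarm.

*Step 1: Joining the schedule.* Fix $\mu>0$ with $2\mu v_{\max}<\min\{a_1-v_{\min},v_{\max}-b_1\}$, and then a small $\tau>0$. Since $\int_0dt/t$ diverges, there are $\tau_0>0$ and a smooth step $\chi$ on $[2\tau_0,\tau/2]$ with $t\chi'\le\mu$. Extend $\chi$ by constants. Take $Z$ from Lemma 2 with $\eta=v_{\max}\tau_0$, and put
$$\tilde Z=(1-\chi)(z-v_0t)+\chi Z.$$

For $t\ge\tau_0$ we have $|Z-z+v_0t|\le2v_{\max}t$. Hence $-\tilde Z_t$ lies in a compact subset of $(v_{\min},v_{\max})$. For $t\le\tau$, both $Z$ and $\tilde Z$ equal $z+O(\tau)$, so (10) gives
$$\tilde Z_z\ge(1-O(\tau))/\Lambda.\tag{15}$$
The constants in these $O(\tau)$ terms depend only on the shape and the speeds.

*Step 2: Opening gaps.* Label the normalized tube by $(z,u)\in[0,1]^2$ through
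$$\Psi(z,u)=(z,f(z)+uw(z)).$$
For $k\ge1$, let $U_k:[0,1]\to[0,1]$ be the increasing piecewise affine map of slope $c_k/w(z_k)$ that jumps over the blocked intervals, expressed in the coordinate $u$.

Cut the label square along the values of $u$ where some $U_k$ jumps, and along the values of $z$ with $Z(\tau,z)=z_k$. Let $\Gamma$ contract each resulting rectangle about its center by a factor $1-\mu_1$, using half-open intervals to assign the cuts. The closure $K_0$ of the image has a compact neighborhood $K_1$ that avoids the cuts and the edges of the square.

During $[0,\tau_0]$, the robot with label $\mathbf x=(z,u)$ follows
$$\mathbf S\left[\Psi\big((1-\chi_0)\mathbf x+\chi_0\Gamma\mathbf x\big)+v_0t\,\mathbf n_c\right],\tag{16}$$
where $\chi_0$ is a smooth step on that interval. Each coordinate difference between two labels keeps at least the fraction $1-\mu_1$ of its size. For any two labels,
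$$\|\mathbf S\Psi(z,u)-\mathbf S\Psi(z',u')\|=(1+O(\varepsilon))\sqrt{L^2(z-z')^2+W^2w(z)^2(u-u')^2}.$$
Therefore the separation during (16) is at least $(1-O(\mu_1+\varepsilon))\sigma d$.

Fix $\mu_1\le\tau$ so small that this exceeds $\sigma'd$ for small $\varepsilon$, and that the axial speed $v_0+O(\mu_1/\tau_0)$ stays strictly between the limits.

*Step 3: A flow around the obstacles.* For $k\ge1$, choose smooth functions $0\le\beta_k\le1$ with disjoint supports, equal to 1 near $z_k$. By compactness and (10), the supports can be taken so small that:

- $Z(t,z)\notin\operatorname{supp}\beta_k$ for $(z,u)\in K_1$ and $t$ near $\tau$;
- $\Lambda Z_z\,w(Z)\,c_k/w(z_k)>w(z)$ whenever $Z\in\operatorname{supp}\beta_k$.

Put $U=u$ for $t\le\tau$, and $U=u+\sum_k\beta_k(Z)(U_k(u)-u)$ for $t\ge\tau$. By the first property, $U$ is smooth on $[0,T]\times K_1$. Define
$$Y=(1-\chi)\big(f(z)+uw(z)\big)+\chi\big(f(\tilde Z)+Uw(\tilde Z)\big),\qquad\Phi(t,\Psi(z,u))=(\tilde Z,Y).$$
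For $t\le2\tau_0$, the map $\Phi$ is translation by $v_0t\,\mathbf n_c$.

The matrix $D\Phi$ is lower triangular, with determinant $\tilde Z_zY_u/w(z)$. For $t\le\tau$ this exceeds $J$ by (15), provided $\tau$ was chosen small. For $t\ge\tau$ it exceeds $1/\Lambda$, by (10) and the second property.

Furthermore, $\tilde Z$ increases in $z$, and $Y$ increases in $u$, at rates bounded below. The jumps of $Y$ are upward, and $Y$ is Lipschitz in $z$. Differences between any two points therefore satisfy, for a fixed $C'$,
$$|z-z'|\le C'|\tilde Z-\tilde Z'|,\qquad|y-y'|\le C'\big(|\tilde Z-\tilde Z'|+|Y-Y'|\big).\tag{17}$$

*Step 4: Applying the tile controller.* On the physical time interval $[L\tau_0,LT]$ define
$$X\big(Lt,\mathbf S(\mathbf x+v_0\tau_0\mathbf n_c)\big)=\mathbf S\Phi(t,\mathbf x),\qquad K=\mathbf S\big(\Psi(K_0)+v_0\tau_0\mathbf n_c\big).$$
This flow starts from the identity. It is defined on the $\ell$-neighborhood of $K$, where $\ell$ is a fixed multiple of $W$.

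The matrix $DX=\mathbf S\,D\Phi\,\mathbf S^{-1}$ differs from $D\Phi$ only by a factor $W/L\le1$ in its lower left entry. Since $\tilde Z$ does not depend on $y$, we also have $D^2X=O(1/W)$ and $\partial_tDX=O(1/L)$. Inequalities (17) give the lower Lipschitz bound in (4), again because $W\le L$. Thus (4) holds with $H$ independent of the scales.

For small $\varepsilon$ we have $\ell\ge Cd$, and Theorem 1 applies with ratio $\sigma'$. Its trajectories join (16) smoothly, and the robots stay at distances greater than $d$.

*Step 5: Dynamic constraints.* By construction and Theorem 1(ii), the axial speed is within $O(d/L)$ of a fixed compact subset of $(v_{\min},v_{\max})$. The lateral velocity is $O(W/L)$. The axial and lateral accelerations are $O(1/L)$ and $O(W/L^2)$.

Consequently the curvature is $O(W/L^2)=O(\varepsilon)/R$, and $|\dot v_i|=O(1/L)=O(\varepsilon)a_{\max}$. So (2) holds for small $\varepsilon$. By (9), all robots finish before time $LT$.

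*Step 6: Boundary and obstacles.* Up to time $L\tau$, a robot advances at most $v_{\max}\tau L$ and moves sideways by $O(\tau)W+O(d)$. For small $\tau$, and then small $\varepsilon$, it stays within $\delta W/2$ of the segment in Assumption 2. Its safety area is therefore clear.

Afterwards, $U$ lies in a compact subset of $(0,1)$. The flow thus keeps a distance of order $W$ from $\partial\mathcal T$.

On $K_1$, the values $U_k(u)$ stay a positive distance from the blocked intervals. While $Z$ is in a small fixed neighborhood of $z_k$, the flow therefore has lateral clearance of order $W$ from the obstacles at station $k$. At other times it has axial clearance of order $L$ from them. The tile correction and the safety radius are both $O(\varepsilon W)$, so the motion is safe.

**Part (ii).** Suppose a robot's heading first reaches absolute value $\varphi\in(0,\pi/2]$ while it is in the tube. Since the last time the heading was zero, $\sin\theta_i$ has had constant sign. The lateral displacement over that period is
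$$\int v_i|\sin\theta_i|\ \ge\ R\int|\dot\theta_i\sin\theta_i|\ \ge\ R(1-\cos\varphi).$$
The tube has lateral extent $O(W)$, so $\cos\theta_i\ge1-O(W/R)$ throughout any safe motion. For small $\varepsilon$, the constraints (2) therefore imply (8), and Lemma 1 applies.

**Part (iii).** For almost every $t$,
$$F'(t)=v_{\max}w_k(\xi-v_{\max}t)-v_{\min}w_k(\zeta-v_{\min}t)\ge v_{\max}c_k-v_{\min}w(1).$$
Under (11), $F$ is nondecreasing, so $\sigma_*=1$. If (11) fails at gate $k$, take $\xi=z_k$ and $\zeta=1$. Then $F'(0+)=v_{\max}c_k-v_{\min}w(1)<0$, so $\sigma_*>1$. $\square$

## Appendix E: Proof of Theorem 3

Let $m>0$ be the slope of $w$, and let $\Lambda$ be the right side of (12). Fix a gate and write $c=c_k$, $\omega=\omega_k$, $B=B_k$. In (7) put
$$x=w(\xi),\quad s=w(\zeta),\quad t_1=\frac{\xi-z_k}{v_{\max}},\quad t_2=\frac{\zeta-z_k}{v_{\min}}.$$
The numerator is $(s^2-x^2)/(2m)$. For $t\le t_2$, let $q=w(\zeta-v_{\min}t)\in[\omega,s]$. Since $w_k\ge c$,
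$$2mF(t)\le E(x,s,q):=q^2-\omega^2+2\lambda c(s-q)-2c(x-\omega),\tag{18}$$
with equality for $t_1\le t\le t_2$.

*Lower bound.* The minimum of $E(x,\omega_{\rm in},q)$ over $q\in[\omega,\omega_{\rm in}]$ is attained at $q_k$ and equals $B-2cx$. Moreover,
$$B-2c\omega_{\rm in}=(q_k-\omega)(q_k+\omega-2c)+2c(\lambda-1)(\omega_{\rm in}-q_k)>0.$$
The derivative of $(\omega_{\rm in}^2-x^2)/(B-2cx)$ has the sign of $cx^2-Bx+c\omega_{\rm in}^2$. The roots of this quadratic lie on either side of $\omega_{\rm in}$. The maximum of the ratio on $[\omega,\omega_{\rm in}]$ is therefore attained at $x_k$. With (18) and $\sigma_*\ge1$, this gives $\sigma_*^2\ge\Lambda$.

*Upper bound.* We claim that $s^2-x^2\le\Lambda E(x,s,q)$ whenever $x,q\ge\omega$ and $\max\{x,q\}\le s\le\omega_{\rm in}$. The difference $s^2-x^2-\Lambda E$ is convex in $s$, so only the endpoints need checking.

- For $s=\omega_{\rm in}$, the claim follows from the maximization above.
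- For $s=q\ge x$, we have $E-(s^2-x^2)=(x-\omega)(x+\omega-2c)\ge0$, and $\Lambda\ge1$.
- For $s=x\ge q$, we have $E=(q-\omega)(q+\omega-2c)+2c(\lambda-1)(x-q)\ge0$.

Thus $\int_\xi^\zeta w\le\Lambda F(t)$ on $[t_1,t_2]$. The same holds at $t=0$. On $[0,t_1]$, $F$ is the product of an increasing and a decreasing affine function, and is therefore concave. On $[t_2,\infty)$ it is increasing. The inequality consequently holds for all $t$, which proves (12).

*No obstacles.* Normalize $c=\omega=1$, so that $\omega_{\rm in}=\kappa>\lambda$. Then $q_0=\lambda$ and $B=2\lambda\kappa-\lambda^2+1$. The quadratic $x^2-Bx+\kappa^2$ equals $(\kappa-\lambda)^2>0$ at $x=1<\kappa$. Hence $x_0$ is its smaller root, and $x_0>1$. At that root the ratio in (12) equals $x_0$. Finally,
$$\sqrt{x_0}=\tfrac12\left(\sqrt{B+2\kappa}-\sqrt{B-2\kappa}\right),\qquad B\pm2\kappa=(\lambda\pm1)(2\kappa-\lambda\pm1),$$
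which gives (1). $\square$
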